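\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\C}{\mathbb{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}

\title{A Short Proof of Relative Deviation Bounds\\ for Covariance and Gram Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Barzilai and Shamir that turns uniform deviation bounds into relative bounds on the eigenvalues of empirical covariance and Gram matrices. Its upper and lower bounds, in low and in high dimension, are all instances of one inequality, which is proved by solving $i-1$ homogeneous linear equations in $i$ unknowns. The argument starts from the spectral theorem. It uses neither the min-max principle nor the theorems of Weyl, Cauchy and Ostrowski, and singular matrices need no separate treatment.
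\end{abstract}

\section{Introduction}

The behavior of many statistical procedures depends on the small eigenvalues of an empirical covariance matrix $\hat\Sigma$. A \emph{uniform} bound on $\|\hat\Sigma-\Sigma\|$, where $\Sigma$ is the population covariance, says little about eigenvalues that lie below the error. One would rather have a \emph{relative} bound,
\begin{equation}\label{eq:goal}
\abs{\lambda_i(\hat\Sigma)-\lambda_i(\Sigma)}\le \epsilon\,\lambda_i(\Sigma)\qquad\text{for all } i.
\end{equation}
The main theorem of \citet[Theorem 5]{BS} gives Eq.~\eqref{eq:goal} for $n\ge d$ samples in dimension $d$, with $\epsilon$ equal to the uniform deviation of the whitened data. It also gives a rescaled, index-shifted version for $d\ge n$. Our purpose is to prove this theorem in full by a simpler argument.

The theorem descends from the quantitative law of inertia of \citet{Ost}, which has also been applied to kernel matrices \citep{Braun,Araya}. Barzilai and Shamir start from the Courant--Fischer min-max principle and prove two eigenvalue-counting lemmas of \citet{Dancis}, one for each direction. From these they deduce a rectangular form of Ostrowski's theorem, and they finish with Weyl's inequality. The shortest alternative known to us goes through the rectangular Ostrowski theorem of \citet{HC}. That result is obtained by taking a singular value decomposition and then applying two comparison theorems in turn, Cauchy's interlacing theorem and Ostrowski's theorem for square matrices.

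Our proof makes one comparison, at one vector. The way this vector is chosen is classical. \citet{IIM} proved interlacing and monotonicity by picking a vector common to two spans of eigenvectors, and theirs is the closest earlier argument; see also \citet{Parlett} and \citet[Section 6]{Fulton}. Negating a matrix to reverse an eigenvalue inequality is equally standard. What we observe is that the interlacing argument does not need an isometry, or even an injective map. It can be run on the data matrix itself, and it then yields the whole theorem. The inequalities below are therefore known, and only this shorter route to them is our contribution.

\subsection{Reduction to a Single Regime}\label{sec:reduction}

We work throughout in the following deterministic setting, which includes real matrices as a special case.

\begin{assumption}\label{ass}
The matrix $Z\in\C^{n\times d}$ is arbitrary and $\Sigma\in\C^{d\times d}$ is positive semidefinite (p.s.d.), possibly singular. We write $X:=Z\Sigma^{1/2}$ and $\hat\Sigma:=\frac1nX^*X$.
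\end{assumption}

In applications, the rows of $X$ are the samples and the rows of $Z$ are their isotropic versions. Put $m:=\min(n,d)$ and $N:=\max(n,d)$, and define $W\in\C^{m\times d}$ by
\begin{equation}\label{eq:W}
W:=\left(\tfrac1nZ^*Z\right)^{1/2}\quad\text{if } d\le n,
\qquad\qquad
W:=\tfrac{1}{\sqrt d}\,Z\quad\text{if } d\ge n.
\end{equation}
When $d=n$, either choice may be used. Both choices satisfy $W^*W=\frac1NZ^*Z$. The matrix $WW^*$ equals $\frac1nZ^*Z$ for the first choice and $\frac1dZZ^*$ for the second.

\subsection{Setting and Preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm and the induced operator norm, and $[m]$ for $\{1,\ldots,m\}$. The eigenvalues of a Hermitian matrix $A$ are listed as $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$. An \emph{eigenbasis} of $A$ is an orthonormal basis $\ba_1,\ba_2,\ldots$ of eigenvectors in this order.

Two elementary facts will be used. First, the expansion $\bx^*A\bx=\sum_j\lambda_j(A)|\ba_j^*\bx|^2$ shows that
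\begin{equation}\label{eq:expand}
\begin{aligned}
\bx^*A\bx&\ge\lambda_i(A)\norm{\bx}^2 &&\text{if } \bx\in\operatorname{span}(\ba_1,\ldots,\ba_i),\\
\bx^*A\bx&\le\lambda_i(A)\norm{\bx}^2 &&\text{if } \bx\perp\ba_1,\ldots,\ba_{i-1}.
\end{aligned}
\end{equation}
Second, every $Y\in\C^{m\times d}$ with $m\le d$ satisfies
\begin{equation}\label{eq:gram}
\lambda_i(YY^*)=\lambda_i(Y^*Y)\qquad\text{for } i\in[m].
\end{equation}
Indeed, both matrices are p.s.d., and for $\mu>0$ the maps $Y$ and $Y^*/\mu$ are mutually inverse between their $\mu$-eigenspaces.

\section{Main Results}

Everything rests on the next proposition. We allow $A$ to be indefinite, although covariance matrices never are, because this lets the lower bound follow from the upper bound.

\begin{proposition}\label{prop:main}
Let $A\in\C^{d\times d}$ be Hermitian, and let $W\in\C^{m\times d}$ be any matrix with $m\le d$. For each $i\in[m]$ there are unit vectors $\bu,\bv\in\C^m$ such that
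\[
\lambda_{i+d-m}(A)\norm{W^*\bv}^2\;\le\;\lambda_i(WAW^*)\;\le\;\lambda_i(A)\norm{W^*\bu}^2 .
\]
\end{proposition}

\begin{proof}
Let $(\bp_k)$ and $(\bq_j)$ be eigenbases of $WAW^*$ and $A$. A system of $i-1$ homogeneous linear equations in $i$ unknowns has a nonzero solution, so some unit vector $\bu\in\operatorname{span}(\bp_1,\ldots,\bp_i)$ satisfies $W^*\bu\perp\bq_1,\ldots,\bq_{i-1}$. By Eq.~\eqref{eq:expand},
\[
\lambda_i(WAW^*)\le\bu^*WAW^*\bu=(W^*\bu)^*A\,(W^*\bu)\le\lambda_i(A)\norm{W^*\bu}^2 .
\]
Negation reverses the order of the eigenvalues. Hence the same inequality for $-A$ and the index $m+1-i$ reads $-\lambda_i(WAW^*)\le-\lambda_{i+d-m}(A)\norm{W^*\bv}^2$, for some unit vector $\bv$.
\end{proof}

The lemmas of Dancis, as proved by \citet{BS}, push a subspace forward through $Z^*$, and so they must account for the dimensions lost in its kernel. Above we only count equations. There are $i-1$ of them whatever the rank of $W$, and the displayed chain remains valid if $W^*\bu=0$.

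The main theorem now follows by estimating $\norm{W^*\bu}^2$ and $\norm{W^*\bv}^2$.

\begin{theorem}[{\citealp[Theorem 5]{BS}}]\label{thm:main}
Under Assumption~\ref{ass}, every $i\in[\min(n,d)]$ satisfies the following.
\begin{enumerate}
\item For $d\le n$, with $\epsilon:=\norm{\frac1nZ^*Z-I_d}$,
\[
\abs{\lambda_i(\hat\Sigma)-\lambda_i(\Sigma)}\le\epsilon\,\lambda_i(\Sigma).
\]
\item For $d\ge n$, with $\epsilon:=\norm{\frac1dZZ^*-I_n}$,
\[
(1-\epsilon)\,\lambda_{i+d-n}(\Sigma)\le\frac nd\,\lambda_i(\hat\Sigma)\le(1+\epsilon)\,\lambda_i(\Sigma).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take the corresponding $W$ from Eq.~\eqref{eq:W}. In both parts $\epsilon=\norm{WW^*-I_m}$, so every unit vector $\bx\in\C^m$ has
\[
\norm{W^*\bx}^2=1+\bx^*(WW^*-I_m)\bx\in[1-\epsilon,\,1+\epsilon].
\]
Eq.~\eqref{eq:gram} with $Y=W\Sigma^{1/2}$ gives $\lambda_i(W\Sigma W^*)=\frac nN\lambda_i(\hat\Sigma)$. Since the eigenvalues of $\Sigma$ are nonnegative, Proposition~\ref{prop:main} with $A=\Sigma$ yields
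\[
(1-\epsilon)\,\lambda_{i+d-m}(\Sigma)\le\frac nN\,\lambda_i(\hat\Sigma)\le(1+\epsilon)\,\lambda_i(\Sigma).
\]
This is part 1 when $(m,N)=(d,n)$ and part 2 when $(m,N)=(n,d)$.
\end{proof}

This completes the proof, with no restriction on $\epsilon$ or on the ranks of $Z$ and $\Sigma$. The remaining subsections compare it with the familiar arguments in each regime and record what else the proposition gives.

\subsection{Low-Dimensional Case $(d\le n)$}

Part 1 by itself has a well-known quick proof. One notes that $(1-\epsilon)\Sigma\preceq\hat\Sigma\preceq(1+\epsilon)\Sigma$ and quotes Weyl's monotonicity theorem, which says that $A\preceq B$ implies $\lambda_i(A)\le\lambda_i(B)$ \citep[Section 4.3]{HJ}. Once a proof of monotonicity is included, that argument is about as long as ours. However, it covers only half of the theorem. If $d>n$ and $\Sigma$ is invertible, then no positive multiple of $\Sigma$ lies below the singular matrix $\hat\Sigma$, and a second comparison theorem has to be added. Proposition~\ref{prop:main} covers both halves at once.

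\subsection{High-Dimensional Case $(d\ge n)$}

The usual way to reach part 2 is to factor $W=(WW^*)^{1/2}Q$, where $Q$ has orthonormal rows, and to pass through an intermediate matrix:
\[
\Sigma\;\longrightarrow\;Q\Sigma Q^*\;\longrightarrow\;W\Sigma W^*.
\]
Interlacing handles the first step and produces the index shift $d-n$. Ostrowski's theorem, or monotonicity, handles the second and produces the factors $1\pm\epsilon$. Each of these theorems needs its own proof. In Proposition~\ref{prop:main} the shift and the factor come from the same vector, so the factorization, the intermediate matrix and the second comparison all disappear.

There is little left to remove. For $Z=\sqrt d\,[\,I_n\;\;0\,]$ we have $\epsilon=0$, and part 2 states that the leading $n\times n$ block $B$ of $\Sigma$ satisfies
\[
\lambda_{i+d-n}(\Sigma)\le\lambda_i(B)\le\lambda_i(\Sigma).
\]
Up to adding a multiple of the identity, this is Cauchy's interlacing theorem. Every self-contained proof of Theorem~\ref{thm:main} must therefore prove interlacing as well. The proof of Proposition~\ref{prop:main} has exactly the steps of the classical direct proof of that special case.

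\subsection{Square and Nearly Square Matrices $(d\approx n)$}

When $d$ is close to $n$, the deviation $\epsilon$ may exceed $1$, and it is better to keep the extreme singular values of $Z$ in the bound. Barzilai and Shamir use the following statement for this purpose. It also follows directly from Proposition~\ref{prop:main}.

\begin{corollary}[{\citealp[Proposition 4]{BS}}]\label{cor:extreme}
Under Assumption~\ref{ass}, every $i\in[m]$ satisfies
\[
\lambda_{i+d-m}(\Sigma)\,\lambda_m(Z^*Z)\le\lambda_i\big(\Sigma^{1/2}Z^*Z\Sigma^{1/2}\big)\le\lambda_i(\Sigma)\,\lambda_1(Z^*Z).
\]
\end{corollary}

\begin{proof}
By Eqs.~\eqref{eq:expand} and \eqref{eq:gram}, for a unit vector $\bx$ the number $\norm{W^*\bx}^2$ lies between $\lambda_m(WW^*)=\frac1N\lambda_m(Z^*Z)$ and $\lambda_1(WW^*)=\frac1N\lambda_1(Z^*Z)$. Use these two values in place of $1-\epsilon$ and $1+\epsilon$ in the proof of Theorem~\ref{thm:main}, and multiply by $N$.
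\end{proof}

Theorem~\ref{thm:main} and Corollary~\ref{cor:extreme} are the only results through which \citet{BS} transfer probabilistic estimates from $Z$ to $\hat\Sigma$. The argument above can thus replace theirs in each of their applications.

\subsection{Variants and Extensions}

Since Proposition~\ref{prop:main} allows indefinite matrices, it also recovers the rectangular Ostrowski theorem from which the factorization route starts.

\begin{corollary}[{\citealp{Ost,HC}}]
For $A$, $W$ and $i$ as in Proposition~\ref{prop:main}, we have $\lambda_i(WAW^*)=\theta\mu$ for some
\[
\theta\in[\lambda_m(WW^*),\,\lambda_1(WW^*)]
\qquad\text{and}\qquad
\mu\in[\lambda_{i+d-m}(A),\,\lambda_i(A)].
\]
\end{corollary}

\begin{proof}
These products $\theta\mu$ form an interval, being a continuous image of a rectangle. The interval contains both bounds in Proposition~\ref{prop:main}, and hence every number between them.
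\end{proof}

\end{document}
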